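# A short proof of the optimal objective theorem for high-dimensional M-estimation with log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with Gaussian predictors and $p/n\to\kappa\in(0,1)$, the limiting error of a convex M-estimate is described by a system of two scalar equations. For errors with a log-concave density, Bean, Bickel, El Karoui, and Yu found the smallest error this system allows, and a convex objective that attains it. We give a short, self-contained proof of their theorem. It rests on one elementary fact: given the sum of the error and an independent Gaussian variable, the conditional mean of each summand is a nondecreasing function of that sum. The proof needs no duality theory and no results from information theory. It also covers log-concave errors with infinite Fisher information, and it shows that the error determined by the system is unique.

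robust regression | prox function | conditional mean | log-concavity

In this article, we return to the choice of objective function for a regression M-estimate when the error distribution is known and the number of predictors, $p$, is proportional to the number of observations, $n$. For fixed $p$, classical theory recommends the negative log-likelihood. For Gaussian predictors, log-concave errors, and $p/n\to\kappa\in(0,1)$, Bean et al. (1) found that one should use a smoothed objective that depends on $\kappa$. Their theorem concerns a pair of scalar equations, due to El Karoui et al. (2), that describe the limiting estimation error. Our purpose is to prove it more simply.

The proof in ref. 1 passes through the conjugate of the objective. It uses Moreau's decomposition, his characterization of prox mappings, and duality for inf-convolutions (3). It also relies on the log-concavity of convolutions (4, 5), the continuity of Fisher information under Gaussian smoothing (6), and an information inequality (7).

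Several later papers revisit the result. Donoho and Montanari (8) obtain an information lower bound by the Cauchy–Schwarz inequality. Advani and Ganguli (9, 10) rederive the optimal objective by replica and message-passing heuristics and connect it with Bayesian estimation. Taheri et al. (11, 12) extend the bound and the construction to binary and ridge-regularized models. We know of no earlier proof of the whole theorem that dispenses with the tools listed above.

We read the two equations as fixing the mean squared error of a certain predictor. A conditional mean predicts at least as well, and this gives the lower bound. The rest follows from one monotonicity lemma, which we prove with a single displayed identity. The lemma shows that the proposed objective is convex, that its prox is the conditional mean, and that the equation defining the optimal error has a smallest root.

The theorem and its relation to earlier work are presented in *Background and Main Results*. Two examples follow in *Computing the Optimal Objective*, and the proof occupies *Derivations*.

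## Background and Main Results

Consider the model $Y_i=X_i'\beta_0+\epsilon_i$, $1\le i\le n$. The $X_i$ are independent $\mathcal N(0,\mathrm{Id}_p)$ vectors, and the $\epsilon_i$ are independent copies of a variable $\epsilon$, independent of the predictors. The M-estimate $\hat\beta$ minimizes $\sum_i\rho(Y_i-X_i'\beta)$.

By an *objective* we mean a closed, proper, convex function $\rho:\mathbb R\to(-\infty,\infty]$. Every real-valued convex function qualifies. For $c>0$, put

$$\mathrm{prox}_c(\rho)(y)=\operatorname{argmin}_x\Big\{\rho(x)+\frac{(y-x)^2}{2c}\Big\}.$$

**The System of Equations.** Let $Z\sim\mathcal N(0,1)$ be independent of $\epsilon$, and write $W_r=\epsilon+rZ$. We say that $r\ge0$ *solves system* **S** *for* $\rho$ if, for some $c>0$,

$$\begin{cases}\mathbf E\big([\mathrm{prox}_c(\rho)]'(W_r)\big)=1-\kappa,\\[2pt] \mathbf E\big([W_r-\mathrm{prox}_c(\rho)(W_r)]^2\big)=\kappa r^2.\end{cases}\qquad\textbf{[S]}$$

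Ref. 2 argued heuristically that $\|\hat\beta-\beta_0\|$ converges to such an $r$. This has since been proved under regularity conditions (8, 13). Like the theorem of ref. 1, our result is about system **S** itself, and we neither use nor prove that convergence.

**Main Result.** Let $f$ be the density of $\epsilon$, and $\phi_r$ the $\mathcal N(0,r^2)$ density. For $r>0$, the density $f_r=\phi_r\star f$ of $W_r$ is smooth and positive. Set

$$I_\epsilon(r)=\int (f_r')^2/f_r,\qquad p_2(x)=x^2/2,\qquad g^*(x)=\sup_y\,[xy-g(y)].$$

**Theorem 1.** *Let $0<\kappa<1$, and let $f$ be log-concave.*

*(i) The minimum $r_{\rm opt}=\min\{r>0:r^2I_\epsilon(r)=\kappa\}$ exists. If $r$ solves system* **S** *for some objective, then $r\ge r_{\rm opt}$.*

*(ii) The function*

$$\rho_{\rm opt}=\big(p_2+r_{\rm opt}^2\log f_{r_{\rm opt}}\big)^*-p_2$$

*is closed, proper, and convex, and $r_{\rm opt}$ solves system* **S** *for $\rho_{\rm opt}$, with $c=1$.*

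*(iii) For each objective, at most one $r$ solves system* **S**. *In particular, $r_{\rm opt}$ is the only solution for $\rho_{\rm opt}$.*

Parts (*i*) and (*ii*) are the theorem of ref. 1, without the assumption made there that $\epsilon$ itself has finite Fisher information. That paper calls $r_{\rm opt}$ "the" solution but gives no separate argument for uniqueness, and part (*iii*) supplies one. Parts (*i*) and (*ii*) do not depend on it.

The function $\rho_{\rm opt}$ is real valued when $f$ is positive everywhere. Otherwise, the formula of ref. 1 takes the value $+\infty$ off the interior of the support of $f$ (*Appendix: Reminders*). This is why we admit extended-valued objectives.

**Relation to Earlier Work.** Table 1 compares the two proofs.

**Table 1. What each step uses**

| Step | Ref. 1 | This article |
|---|---|---|
| Information bound | Moreau's decomposition, integration by parts, Cauchy–Schwarz | Stein's identity, optimality of conditional means |
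| Convexity of $\rho_{\rm opt}$ | Log-concavity of convolutions, Moreau's comparison with $p_2$ under conjugation | *Lemma 1* and a change of variable |
| Attainment | Characterization of prox mappings, inf-convolution, biconjugation | *Lemma 1* and the sign of one derivative |
| Existence and minimality of $r_{\rm opt}$ | Refs. 6 and 7, and bounds in the supporting information | *Lemma 1* and three elementary estimates |

Several ingredients have earlier sources.

- Our information bound is the Cauchy–Schwarz bound of ref. 1, expressed as a projection.
- *Lemma 1* is a special case of a theorem of Efron (14), proved by the usual likelihood-ratio symmetrization. Saumard and Wellner (15) explain its link with the log-concavity of convolutions.
- The supremum in Eq. **5** below is the deconvolution of convex analysis (16). It appears as a formula for the optimal objective in refs. 9, 10, and 12.
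- Gribonval (17) showed that a conditional mean in Gaussian noise is a prox mapping. Pritchard and Parhi (18) derive the supremum form of its penalty from that result. Refs. 19 and 20 study the parallel question of optimal convex penalties.
- Continuity of the minimum mean squared error is obtained from a Lipschitz conditional mean in ref. 21, much as we do below.
- Bellec and Koriyama (22) prove uniqueness for Lipschitz objectives minimized only at 0, through a convex program in a Hilbert space. Our proof of (*iii*) uses the same random variables, with monotonicity of subgradients in place of the program.

Our contribution is to assemble these ideas into a complete proof in which one lemma, verified directly, replaces the outside theorems.

## Computing the Optimal Objective

Write $r=r_{\rm opt}$, $H=-r^2\log f_r$, and $m(y)=\mathbf E(\epsilon\mid W_r=y)$. Eqs. **1** and **6** below give the graph of the optimal objective in parametric form:

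$$m(y)=y-H'(y),\qquad \rho_{\rm opt}(m(y))=H(y)-\tfrac12H'(y)^2 .$$

**The Case of Gaussian Errors.** If $\epsilon\sim\mathcal N(0,\sigma^2)$, then $r^2I_\epsilon(r)=r^2/(\sigma^2+r^2)$. Hence $r_{\rm opt}^2=\kappa\sigma^2/(1-\kappa)$ and $H'(y)=\kappa y$. Up to an additive constant, $\rho_{\rm opt}=\frac{\kappa}{1-\kappa}\,p_2$, in agreement with ref. 1.

**The Case of One-Sided Exponential Errors.** The density $f(x)=e^{-x}$, $x>0$, has a jump, so its Fisher information is infinite. Let $\Phi$ be the standard normal distribution function, $\lambda=\Phi'/\Phi$, and $t=y/r-r$. Then $f_r(y)=e^{r^2/2-y}\Phi(t)$, and

$$\frac{\rho_{\rm opt}(x)}{r^2}=x-\log\Phi(t)-\tfrac12\lambda(t)^2\qquad\text{at }x=r\,[t+\lambda(t)].$$

For $x\le0$, $\rho_{\rm opt}(x)=+\infty$. The optimal objective is thus the negative log-likelihood plus a barrier at the edge of the support.

## Derivations

Throughout, $\xi(r)=r^2I_\epsilon(r)$ and $\|\cdot\|$ is the $L^2$ norm. Since $f$ is log-concave, $M=\sup f$ and $\|\epsilon\|$ are finite. This and the other textbook facts that we use are stated in *Appendix: Reminders*.

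**Two Monotone Conditional Means.** For $r>0$, let

$$m_r(y)=\mathbf E(\epsilon\mid W_r=y),\qquad U_r=\mathbf E(Z\mid W_r)=\frac{W_r-m_r(W_r)}{r}.$$

Differentiating $f_r(y)=\int\phi_r(y-t)f(t)\,dt$ gives Tweedie's formula (23),

$$-r^2f_r'(y)/f_r(y)=y-m_r(y).\qquad\textbf{[1]}$$

Thus $U_r=-rf_r'(W_r)/f_r(W_r)$. As $U_r$ is also an orthogonal projection of $Z$,

$$\xi(r)=\mathbf E(U_r^2)=\mathbf E(ZU_r)=1-\|Z-U_r\|^2.\qquad\textbf{[2]}$$

**Lemma 1.** *Both $m_r(y)$ and $y-m_r(y)$ are nondecreasing in $y$. Consequently, $m_r$ is 1-Lipschitz.*

*Proof.* Each of the two functions has the form $\mu(y)=\int t\,a(t)b(y-t)\,dt/f_r(y)$, with $(a,b)=(f,\phi_r)$ or $(\phi_r,f)$. For $y<y'$, write $f_r(y)f_r(y')[\mu(y')-\mu(y)]$ as a double integral, and pair $(t,t')$ with $(t',t)$. The result is

$$\iint_{t<t'}(t'-t)\,a(t)a(t')\big[b(y-t)b(y'-t')-b(y-t')b(y'-t)\big]\,dt\,dt'.$$

The points $y-t$ and $y'-t'$ lie in the interval $[y-t',\,y'-t]$ and have the same sum as its endpoints. In both cases $b$ is log-concave, so the bracket is nonnegative. ∎

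**Reading the System as a Prediction Problem.** Let $P=\mathrm{prox}_c(\rho)$. The value $r=0$ never solves **S**. Indeed, the second equation would make $P$ the identity on the interval where $f>0$, and the first would then read $1=1-\kappa$.

For $r>0$, put $U=[W_r-P(W_r)]/r$. Because $P$ is Lipschitz, Stein's identity gives $\mathbf E(ZU)=1-\mathbf E(P'(W_r))$. System **S** is therefore equivalent to

$$\mathbf E(ZU)=\mathbf E(U^2)=\kappa.\qquad\textbf{[3]}$$

If Eq. **3** holds, then $\|Z-U\|^2=1-\kappa$. Now $U$ is a function of $W_r$, so it cannot predict $Z$ better than $U_r$ does. By Eq. **2**,

$$\boxed{\text{every solution } r \text{ of }\mathbf S\text{ satisfies } \xi(r)\ge\kappa.}\qquad\textbf{[4]}$$

**Attaining the Bound.** Fix any $r>0$ with $\xi(r)=\kappa$. Let $H=-r^2\log f_r$ and $\rho=(p_2-H)^*-p_2$. Writing out the conjugate, and then substituting $y=x+u$, we get

$$\rho(x)=\sup_y\Big[H(y)-\frac{(y-x)^2}{2}\Big]=\sup_u\Big[H(x+u)-\frac{u^2}{2}\Big].\qquad\textbf{[5]}$$

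By Eq. **1** and *Lemma 1*, $H'(y)=y-m_r(y)$ is nondecreasing. The second expression is thus a supremum of continuous convex functions of $x$, and $\rho$ is closed and convex.

In the first expression, the bracket has derivative $x-m_r(y)$ with respect to $y$. This derivative is nonincreasing, again by *Lemma 1*, so the supremum is attained at any $y$ with $m_r(y)=x$. Hence, for all $x$ and $y$,

$$\rho(x)+\frac{(y-x)^2}{2}\ge H(y),\quad\text{with equality when }x=m_r(y).\qquad\textbf{[6]}$$

This says that $\rho$ is proper and that

$$\boxed{\mathrm{prox}_1(\rho)=m_r.}$$

For this $\rho$ and $c=1$, we therefore have $U=U_r$, and Eq. **3** follows from Eq. **2**. So $r$ solves **S** for $\rho$.

**Existence and Minimality of $r_{\rm opt}$.** We need three facts about $\xi$. Let $d(r)=\|\epsilon-m_r(W_r)\|$. Since $\epsilon-m_r(W_r)=r(U_r-Z)$, Eq. **2** gives $d(r)=r\sqrt{1-\xi(r)}$.

(*a*) *The function $\xi$ is continuous on $(0,\infty)$.* The best predictor of $\epsilon$ from $W_s$ is $m_s(W_s)$, and $m_r$ is 1-Lipschitz. So, for all $r,s>0$,

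$$d(s)\le\|\epsilon-m_r(W_s)\|\le d(r)+|s-r|.$$

(*b*) *As $r\to\infty$, $\xi(r)\to1$.* This holds because $d(r)\le\|\epsilon\|$.

(*c*) *For all $r>0$, $\xi(r)^2\le4Mr$.* By Eq. **1** and *Lemma 1*, $f_r$ is unimodal. As $0<f_r\le M$, we have $\mathbf E|U_r|=r\int|f_r'|\le2Mr$. By Jensen's inequality, $\mathbf E|U_r|^3\le\mathbf E|Z|^3<2$. Finally, $\xi(r)^2\le\mathbf E|U_r|\,\mathbf E|U_r|^3$ by Cauchy–Schwarz.

The set $\{r>0:\xi(r)\ge\kappa\}$ is therefore nonempty, bounded away from 0, and closed. At its least element, $\xi=\kappa$ by continuity, so that element is $r_{\rm opt}$. Eq. **4** now gives (*i*), and the preceding subsection with $r=r_{\rm opt}$ gives (*ii*). ∎

**Uniqueness.** It remains to prove (*iii*). Suppose that $(r,c)$ and $(s,b)$ both satisfy **S** for the same $\rho$. Let $U=u(W_r)$ and $V=v(W_s)$ be the corresponding variables in Eq. **3**. The functions $u$ and $v$ are continuous.

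By the optimality condition for the prox, $rU/c$ is a subgradient of $\rho$ at $\epsilon+r(Z-U)$, and $sV/b$ is one at $\epsilon+s(Z-V)$. Subgradients are monotone, so

$$\big[r(Z-U)-s(Z-V)\big]\big[rU/c-sV/b\big]\ge0 .$$

By Eq. **3**, $(Z-U)U$ and $(Z-V)V$ have mean 0. Both $(Z-U)V$ and $(Z-V)U$ have mean $\kappa-\mathbf E(UV)=\frac12\|U-V\|^2$. Taking expectations, we obtain

$$-\frac{rs}{2}\Big(\frac1b+\frac1c\Big)\|U-V\|^2\ge0,$$

and so $U=V$ almost surely.

Let $J$ be the interior of the interval $\{f>0\}$. By continuity, $u(t+rz)=v(t+sz)$ for all $t\in J$ and $z\in\mathbb R$. Replace $(t,z)$ by $(t-sh,z+h)$, with $h$ small. The argument of $v$ is unchanged, while that of $u$ moves by $(r-s)h$. If $r\ne s$, then $u$ is constant near every point of $\mathbb R$, and hence constant. This gives $\mathbf E(ZU)=0$, contradicting Eq. **3**. Therefore $r=s$. ∎

## Appendix: Reminders

**The Prox Function.** For an objective $\rho$, the minimizer $x=\mathrm{prox}_c(\rho)(y)$ exists and is unique, and $(y-x)/c$ is a subgradient of $\rho$ at $x$ (ref. 24, section 31). Subgradients $g,g'$ at points $x,x'$ satisfy $(x-x')(g-g')\ge0$. It follows that $\mathrm{prox}_c(\rho)$ is 1-Lipschitz. Its derivative in **S** exists almost everywhere, which suffices because $W_r$ has a density.

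**Stein's Identity.** If $g$ is Lipschitz, then $\mathbf E(Zg(Z))=\mathbf E(g'(Z))$ (25). We apply this conditionally on $\epsilon$.

**Log-Concave Densities.** Take $x_0\in J$. The concave function $\log f$ lies below a supporting line at $x_0$, so $f$ is bounded on bounded sets. By integrability, there are points $x_-<x_0<x_+$ with $f(x_\pm)<f(x_0)$. Concavity then forces $f$ to decay at least exponentially beyond $x_\pm$. Thus $f$ is bounded and has finite moments.

**The Domain of $\rho_{\rm opt}$.** With $r=r_{\rm opt}$, the second expression in Eq. **5** can be rewritten as

$$\rho_{\rm opt}(x)=-r^2\log\,\inf_u\int e^{ut/r^2}\phi_r(t)f(x+t)\,dt .$$

If $x\in J$, then $\phi_r(t)f(x+t)$ has positive mass on both $t>0$ and $t<0$. The smaller of these masses bounds the integral from below for every $u$, so $\rho_{\rm opt}(x)$ is finite. If $x\notin J$, one of the two masses is zero. The integral then tends to 0 as $u\to+\infty$ or as $u\to-\infty$, so $\rho_{\rm opt}(x)=+\infty$.
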